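# Phantom synapses from exact correlations in a tightly balanced spiking network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a spiking network for which exact inversion of the covariance, with all $N$ neurons recorded for infinite time, is wrong at leading order. It consists of two mutually disconnected, all-to-all inhibitory circuits of nonlinear Poisson neurons, driven through random synapses by shared excitatory sources. The synaptic filter has no delay and decays as $\omega^{-p}$, with $1<p<2$. The network obeys Dale's law and is asynchronous, and its spike-count covariances satisfy the resolvent formula of Wakhloo and Mizera to leading order in root mean square. Yet if the rate function has nonzero mean curvature, the inverse joins almost every pair of cells across the circuits by a synapse of order $N^{-1/2}$, whose Laplace transform we compute. A stable linear network containing these synapses has exactly the same covariance, so no rule based on the covariance alone is correct for both. Conversely, if the source matrix is well conditioned and diagonal up to entries of order $1/N$, we bound the root-mean-square error by the loop gain divided by $N$. The example attains this order.

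## Introduction

*Correlation is not causation, but in a large enough network it ought to come close.* Wakhloo and Mizera [1] recently made this hope precise. For a broad class of asynchronous networks they derive the spectral covariance

$$C=G\Lambda G^\dagger,\qquad G=(I-V)^{-1}.\tag{1}$$

The effective connectivity $V$ has entries of order $N^{-1/2}$, and the source matrix $\Lambda$ is diagonal up to entries of order $1/N$. They also prove that an exactly diagonal $\Lambda$ makes the causal, stable solution $V$ unique, and they give a formula for it at all frequencies. Let $\hat V$ be the output of that formula on the true covariance. The neglected entries are much smaller than a synapse. Does $\hat V$ then agree with $V$ to leading order?

We show that it need not. For two disconnected inhibitory circuits with a recorded common input, we prove that at every fixed frequency in the upper half-plane

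$$\hat V\simeq(I-\theta\,\Pi)\,V.\tag{2}$$

Here $\Pi$ averages over all inhibitory cells, and $\theta(\omega)$ is an explicit filter that does not depend on $N$. It vanishes identically only if the mean curvature of the rate function is zero. The inverse therefore takes a fixed fraction of the mean inhibition and redistributes it, with the opposite sign, over both circuits.

Under tight balance these phantom synapses are of the same order as the real ones. No cell is hidden, and no directed path joins the cells that they appear to connect. Thus the covariance alone cannot give a model-independent reconstruction of the full synaptic filter.

The main text explains the mechanism, and the Supplemental Material (SM) gives a nonperturbative proof. Earlier studies of errors in inferred connectivity include [2,3]; we compare with them in the Discussion.

## Model

Fix $\alpha>0$. There are $n_0=\lceil\alpha n\rceil$ sources and two circuits $I_1,I_2$ of $n$ cells each, so $N=2n+n_0$. We use $j$ for sources and $k,l$ for circuit cells.

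**Neurons.** The source spike trains $\psi_j$ are independent Poisson processes of rate one. Cell $k$ fires with conditional intensity $\phi(x_k)$, where

$$x_k=\sum_iW_{ki}\,\Gamma*(\psi_i-r_i).\tag{3}$$

The constants $r_i$ equal $1$ for sources and $\phi_0$, defined below, for circuit cells. They fix the static input. The rate function $\phi$ is positive, and $\phi'$ is a strictly positive Schwartz function. A logistic function is an example.

**Synaptic filter.** Fix $1<p<2$. The filter is $\Gamma(\tau)\propto\tau^{p-1}e^{-\tau}$ for $\tau>0$, smoothly cut off at a large fixed time $\tau_0$ (App. A). We write $\Gamma(\omega)=\int e^{i\omega\tau}\Gamma(\tau)\,d\tau$, and likewise for other kernels.

**Connections.** Let $\epsilon_{kj}$ be independent uniform signs, drawn once and held fixed. For $\mu\in\{0,1\}$ and a loop gain $1\le B\le\sqrt n$, set

$$W_{kj}=\frac{\epsilon_{kj}+\mu B/\sqrt n}{\sqrt{n_0}},\qquad W_{kl}=-\frac Bn\quad(k,l\text{ in the same circuit}).\tag{4}$$

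All other weights are zero. The main case is $B=\sqrt n$ and $\mu=1$, which is tightly balanced and obeys Dale's law. Each source then excites each cell with probability $1/2$, and each circuit inhibits itself with weights $-n^{-1/2}$.

**Relation to Ref. [1].** The weights are independent disorder plus a matrix of bounded rank with entries $O(N^{-1/2})$. The sources are the exogenous units of App. C of [1], with centered outputs. At $B=\sqrt n$, the linearized collective response of a circuit is $O(\min\{1,n^{-1/2}(1+|\omega|)^p\})$, as in the balanced networks treated there. We do not verify or use the diagrammatic hypotheses of [1]. Instead we prove Eq. (1) directly for spike counts.

## Spike covariance

Brackets denote stationary averages at fixed weights, and $\delta a=a-\langle a\rangle$. Let $C(\omega)$ be the spectral density of $\delta\psi$. Let $\eta$ be a centered stationary Gaussian process with covariance $\gamma(\tau)=\int\Gamma(t+\tau)\Gamma(t)\,dt$, and put $\phi_a=\langle\phi^{(a)}(\eta(0))\rangle$. Thus $\phi_0$, $\phi_1$ and $\phi_2$ are the mean rate, gain and curvature. For a logistic function with nonzero threshold, $\phi_2\ne0$.

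The large-$N$ effective connectivity is $V=\phi_1\Gamma W$. The diagonal matrix $\Lambda$ equals $1$ on sources and $\Lambda_*$ on circuit cells, where

$$\Lambda_*(\omega)=\phi_0+\int e^{i\omega\tau}c_*(\tau)\,d\tau,\qquad c_*=\sum_{a\ge2}\frac{\phi_a^2}{a!}\gamma^a.\tag{5}$$

By Mehler's formula, $c_*$ is the autocovariance of $\phi(\eta)$ minus $\phi_1^2\gamma$. Powers of $\gamma$ are positive definite, so $\Lambda_*\ge\phi_0$.

**Exact inverse.** Let $D$ be the diagonal matrix of firing rates. There is a unique causal filter $F$, with causal inverse and $F(\infty)=I$, such that $FCF^\dagger=D$ (App. B). We call it the whitening filter. Inserting the spectral factor $F^{-1}D^{1/2}$ into the explicit inversion formula of [1] gives

$$I-\hat V=\operatorname{diag}(F)^{-1}F.\tag{6}$$

## Derivation

This section is heuristic. The SM controls each approximation.

**Source matrix.** The input correlation of two cells is $Q_{kl}\gamma$, where $Q=\epsilon\epsilon^\top/n_0$. After the linear response is subtracted, their outputs retain the correlation $\frac12\phi_2^2Q_{kl}^2\gamma^2$. This is of order $1/N$, but it has the same sign for every pair. Replacing $Q_{kl}^2$ by its mean $1/n_0$ gives

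$$S_0=\Lambda+\Xi\,\Pi,\qquad \Xi(\omega)=\frac{\phi_2^2}{\alpha}\int e^{i\omega\tau}\gamma(\tau)^2\,d\tau\ge0.\tag{7}$$

Here $\Pi_{kl}=1/(2n)$ for all circuit cells $k,l$, and $\Pi$ is zero on source rows and columns.

**Whitening.** Let $P_+$ be the projector that keeps the positive-time part of a kernel. The whitening filter of $S_0$ is

$$F_0=F_\Lambda(I-\theta\Pi),\qquad \theta=1-\exp\!\Big(-P_+\log\big[1+\Xi/\Lambda_*\big]\Big),\tag{8}$$

where $F_\Lambda$ is the diagonal whitening filter of $\Lambda$. The whitening filter of $GS_0G^\dagger$ is then $F_0(I-V)$.

The entries of $\theta\Pi$ are of order $1/N$, but those of $\theta\Pi V$ are of order $B/N$. Inhibition suppresses the population activity by a factor of order $B$. The inverse must undo that suppression, and it amplifies the small error by the same factor.

## Phantom synapses

Fix $\omega$ with $\operatorname{Im}\omega>0$, and let $n,B\to\infty$. The following statements hold with probability tending to one over the weights. They follow from Theorem 1 of the SM.

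**Size and sign.** The true connections across the circuits vanish. The inferred ones satisfy

$$\frac1{n^2}\sum_{k\in I_1,\,l\in I_2}\hat V_{kl}=\frac Bn\Big(\frac{\theta\phi_1\Gamma}{2}+o(1)\Big).\tag{9}$$

At $B=\sqrt n$, all but a vanishing fraction of pairs satisfy

$$\sqrt n\,\hat V_{kl}=o(1)+\phi_1\Gamma\times\begin{cases}\theta/2&\text{in different circuits},\\ -1+\theta/2&\text{in the same circuit}.\end{cases}\tag{10}$$

At $\omega=is$ with $s>0$, a filter's value is its net strength weighted by $e^{-s\tau}$. There

$$\theta(is)=1-\exp\Big(-\frac1{2\pi}\int\frac{s}{s^2+\nu^2}\log\Big[1+\frac{\Xi(\nu)}{\Lambda_*(\nu)}\Big]d\nu\Big).\tag{11}$$

If $\phi_2\ne0$, this lies in $(0,1)$, so inhibitory cells appear to excite the other circuit. As $\alpha\to0$, it tends to $1$. The phantom excitation is then as strong as the inferred real inhibition.

**Onset.** By Eq. (11), $s\,\theta(is)$ has a finite positive limit as $s\to\infty$ when $\phi_2\ne0$. The limiting phantom filter therefore decays as $s^{-p-1}$. This is slower than the decay $s^{-2p}$ of a disynaptic path and faster than that of a true synapse. In particular, our result does not contradict the high-frequency formula of [1].

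**Inverse problem.** No other function of $C$ avoids the error for all models. Consider the linear network

$$\psi'=(I-F)*\psi'+D^{1/2}\zeta,\tag{12}$$

where $\zeta$ consists of independent white Gaussian noises. It is causal and stable, and its covariance equals $C$ exactly, at every lag and at finite $N$. Absorbing its self-connections into the single-cell gains gives it the effective connectivity $\hat V$.

Any rule based on $C$ returns the same answer for this network and for the spiking one. By Eq. (9) and the triangle inequality, on at least one of them its root-mean-square error across the circuits is at least

$$\frac Bn\Big(\frac{|\theta\phi_1\Gamma|}{4}+o(1)\Big).\tag{13}$$

**What survives.** Theorem 2 of the SM treats any stable causal $V$ with entries $O(N^{-1/2})$. It assumes that the source matrix is well conditioned and diagonal up to entries of order $1/N$ in $L^2(d\omega)$. Then

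$$\hat V-V=\Theta\,(I-V),\qquad\|\Theta\|_F=O(1).\tag{14}$$

The root-mean-square error is thus $O(\|I-V\|/N)$, the order found in Eq. (13). The inverse is correct to leading order whenever the loop gain $\|V\|$ is $o(\sqrt N)$. If $V$ is a matrix of bounded norm plus one of rank $r$, the error is a matrix of rank at most $r$ plus entries of root-mean-square size $O(1/N)$.

## Discussion

For linear models, recovering interactions from second-order statistics is well established [4,5]. Van Albada, Helias and Diesmann [6] studied the one-to-one relation between effective connectivity and correlations in linearized networks. Linear descriptions of nonlinear random networks were developed in [1,7], and we borrow from them the split into a linear response and a residual. The uniqueness theorem of [1] concerns exactly diagonal sources and remains valid. Our example shows that a $1/N$ departure from that hypothesis can change the answer at leading order.

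Brinkman *et al.* [2] analyzed errors caused by hidden neurons. Closest to our setting, Das and Fiete [3] found false connections between strongly correlated cells in fully recorded networks fitted with a mismatched model. We add three things: (i) a proof that leading-order errors persist at large $N$ in a fully recorded *asynchronous* network; (ii) their exact limiting form; (iii) an upper bound of the same order in the loop gain.

The two ingredients of the mechanism are known separately. Rank-one terms from squared overlaps appear in kernel matrices [8], and inhibitory feedback suppresses population fluctuations [9]. Our control of the spiking loop adapts Popov's multiplier method [10]. Continuity of spectral factorization is known to depend on the log-determinant [11]. We control it, uniformly in $N$, by combining relative entropy with a form of Bode's integral [12].

The example has no recurrent disorder and no transmission delays, and the limit is proved off the real frequency axis. The twin network (12) is not spiking, and we do not claim that its filters come from the random ensemble of [1]. The lower bound does not apply to estimators that use higher-order statistics or know the neuron model.

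## Appendix A: Synaptic filter

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\tau>0$ set

$$\Gamma(\tau)=\frac{\tau^{p-1}e^{-\tau}\chi(\tau-\tau_0)}{\int_0^\infty t^{p-1}e^{-t}dt}.$$

Without the cutoff, the transform is $(1-i\omega)^{-p}$. Applying $(1+\partial_\tau)^2$ to the removed tail bounds its transform by $O(\tau_0e^{-\tau_0/2})\,|1-i\omega|^{-2}$ on $\operatorname{Im}\omega\ge-\frac12$. Hence $(1-i\omega)^p\Gamma(\omega)\to1$ uniformly there as $\tau_0\to\infty$. Put $\beta=(2-p)\pi/4$. We fix $\tau_0$ so large that on this half-plane

$$\tfrac12\le|(1-i\omega)^p\Gamma|\le2,\qquad|\arg\Gamma|\le\pi-\beta,\qquad|\arg[(1-i\omega)\Gamma]|\le\tfrac\pi2-\beta.\tag{A1}$$

## Appendix B: Stationary state and whitening

Constants in this appendix may depend on $N$.

**Factorization.** Call a spectral density $S$ *regular* if it is positive definite at every real frequency and equals a positive diagonal matrix $D$ plus the transform of a kernel in $L^1\cap L^2$. By the Gohberg–Krein theorem [13], there is a unique $F$ with $FSF^\dagger=D$ such that $F-I$ and $F^{-1}-I$ have causal $L^1$ kernels. Since $FS=DF^{-\dagger}$,

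$$P_+[FS-D]=0.\tag{B1}$$

Thus $(F-I)D=-P_+[F(S-D)]$, so both kernels also lie in $L^2$.

**Stationarity.** Give each neuron an independent Poisson stream of candidate spikes at rate $\bar r>\max(1,\sup\phi)$, with marks uniform on $[0,\bar r]$. Accept a candidate if its mark is below the current intensity. Any interval of length $\tau_0$ with no candidates erases the past. Running the network from the last such gap defines its unique stationary state.

Let $\mathcal F_t$ be the history of the marked candidates. Let $w_i$ be $\psi_i$ minus its intensity. This is martingale noise with constant spectral density $D$.

**Regularity.** Let $a(t)$ be a function of the spikes in a bounded window before $t$, with finite fourth moment. A gap between time $0$ and that window makes $a(t)$ a function of candidates after time $0$. Hence $\langle\delta a(t)\mid\mathcal F_0\rangle$ decays exponentially in mean square.

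Covariances between such processes therefore decay exponentially. Their covariance kernels with $w$ are causal and, by Bessel's inequality, lie in $L^2$ with exponentially decaying tails. So the spectral density of $w+\delta a$ is $D$ plus the transform of a kernel in $L^1\cap L^2$.

Call a candidate isolated if no other candidate, in any cell, lies within $\tau_0$ of it. It is accepted with a cell-dependent constant probability in $(0,1)$, and the outcome affects no other spike. Conditioning on all candidate times and all nonisolated marks gives $\operatorname{Var}\int f\cdot\psi\ge c_N\int|f|^2$ for some $c_N>0$. Thus $C\ge c_NI$, and $C$ is regular.

# Supplemental material

## SM.1 Setup

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,K>0$ do not depend on $n$ or $B$. We write $X\prec a$ if $\langle|X|^r\rangle^{1/r}\le K_{r,\varepsilon}\,n^\varepsilon a$ for every $r\ge1$ and $\varepsilon>0$. The basic small parameter is

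$$\sigma=n^{-\frac12+\frac1{4p}},\qquad B\sigma^2\le n^{-\frac{p-1}{2p}},\qquad n\sigma^4=n^{-\frac{p-1}{p}}.\tag{S1}$$

If a vector $f$ has a causal $L^2$ kernel, Cauchy–Schwarz gives

$$\|f(\omega)\|\le(4\pi\operatorname{Im}\omega)^{-1/2}\,\|f\|_{L^2(d\omega)}.\tag{S2}$$

### Main results

**Theorem 1.** *Consider the network (3)–(4) with $p\in(1,2)$, $\alpha$, $\mu$ and $\phi$ fixed. Let $n\to\infty$ and $B\to\infty$ with $B\le\sqrt n$. The following hold with probability tending to one over $\epsilon$.*

*(a) The covariance matrix of the spike counts in any fixed window has bounded operator norm. It differs from the prediction of $G\Lambda G^\dagger$ by $o(\sqrt N)$ in Frobenius norm, that is, by $o(N^{-1/2})$ per entry in root mean square.*

*(b) At each fixed $\omega$ with $\operatorname{Im}\omega>0$, the matrix $\hat V(\omega)$ is well defined, and*

$$\|\hat V-(I-\theta\Pi)V\|=o(B),\qquad\|\hat V-(I-\theta\Pi)V\|_F=o(\sqrt N).\tag{S3}$$

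Since $(\Pi V)_{kl}=-\phi_1\Gamma B/(2n)$, the first bound gives Eq. (9). The second gives Eq. (10) by Markov's inequality.

**Theorem 2.** *Let $V$ have a causal kernel in $L^1\cap L^2$, with $I-V$ invertible on the closed upper half-plane. Let $C=G(\Lambda+E)G^\dagger$ with $\Lambda$ diagonal. Suppose that $\Lambda$ and $\Lambda+E$ are regular and lie between $A^{-1}I$ and $AI$, and that*

$$\max_i\sum_{i'}\int|E_{ii'}|^2\,d\omega\le A/N.$$

*Fix $\omega$ with $\operatorname{Im}\omega>0$ at which all entries of $V$ are at most $AN^{-1/2}$ in modulus. Then, for large $N$, $\hat V-V=\Theta(I-V)$ at $\omega$, where $\|\Theta\|_F$ is bounded in terms of $A$ and $\operatorname{Im}\omega$.*

The proof of Theorem 1 does not assume these uniform spectral bounds. Sections SM.2–SM.4 show that the true source process is close to one with spectral density $S_0$. Section SM.5 transfers this closeness to whitening filters, and Sec. SM.6 completes both proofs.

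## SM.2 Feedforward input

Put $z_j=\Gamma*\delta\psi_j$ and $y_k=n_0^{-1/2}\sum_j\epsilon_{kj}z_j$. The processes $z_j$ are independent and centered, with autocovariance $\gamma$ and bounded moments of every order.

**Proposition 1.** *Let $Y_{kl}=Q_{kl}^2-1/n_0$ for $k\ne l$, and $Y_{kk}=0$. With probability tending to one,*

$$\|\epsilon\|\le K\sqrt n,\quad\max_{k\ne l}|Q_{kl}|\le\frac{\log n}{\sqrt n},\quad\max_k\Big|\sum_j\epsilon_{kj}\Big|\le\sqrt n\log n,\quad\|Y\|\le n^{-1/8}.\tag{S4}$$

*Proof.* The first bound is the standard norm bound for a matrix of independent signs [14]. The next two follow from Hoeffding's inequality and a union bound.

For the last we use the fourth-moment argument of [8]. Write $Y_{kl}=2n_0^{-2}\sum_{j<j'}\epsilon_{kj}\epsilon_{kj'}\epsilon_{lj}\epsilon_{lj'}$. In $\operatorname{tr}Y^4$, a term with four distinct indices has mean $(2/n_0^2)^4\binom{n_0}2=O(n^{-6})$. Each of the remaining $O(n^3)$ terms has mean $O(n^{-4})$ by Hölder's inequality. So $\operatorname{tr}Y^4$ has mean $O(1/n)$, and Markov's inequality applies. ∎

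From now on $\epsilon$ satisfies (S4), and all estimates are uniform over such $\epsilon$.

**Proposition 2.** *If $|f'|,|f''|,|f'''|\le M$ and $v$ is a unit vector, then*

$$|\langle f(y_k)\rangle-\langle f(\eta)\rangle|\le KMn^{-1/2},\qquad\sum_kv_k\,\delta f(y_k)\prec M.$$

*Proof.* For the first bound, replace the $z_j$ by Gaussians one at a time. Each replacement costs $O(Mn^{-3/2})$.

For the second, let $\Phi(z)=\sum_kv_kf(y_k)$. Then $\|\nabla\Phi\|\le KM$ by (S4), and $|\partial_j^2\Phi|\le KMn^{-1/2}$. Let $\Phi^{(j)}$ be $\Phi$ with $z_j$ replaced by an independent copy $z_j'$, and let $Z=\max_j|z_j-z_j'|\prec1$. Taylor's theorem gives

$$\sum_j|\Phi-\Phi^{(j)}|^2\le KM^2(Z^2+Z^4).$$

For $r\ge2$, the moment Efron–Stein inequality [15] bounds $\langle|\delta\Phi|^r\rangle$ by $K_r$ times the $(r/2)$th moment of the left side. ∎

Write $\phi'(y)=\int h(\nu)e^{i\nu y}d\nu$, with $h$ a Schwartz function. For circuit $c\in\{1,2\}$, define

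$$q_c(a,t)=n^{-1/2}\sum_{k\in I_c}\big[\phi(a+y_k(t))-\langle\phi(a+\eta)\rangle\big].$$

This equals $\int h(\nu)e^{i\nu a}\,n^{-1/2}\sum_k[f_\nu(y_k)-\langle f_\nu(\eta)\rangle]\,d\nu$, where $f_\nu(y)=(e^{i\nu y}-1)/(i\nu)$. Proposition 2 with $M=1+\nu^2$ and Minkowski's inequality give

$$\sup_a\big(|q_c(a,t)|+|\partial_aq_c(a,t)|\big)\prec1.\tag{S5}$$

We next project $\delta\phi(y_k)$ orthogonally onto the linear functionals of the centered source trains. For a unit-rate Poisson process, Mecke's formula identifies the projection kernel with the mean effect of adding one spike. Therefore

$$\delta\phi(y_k)=\sum_jU_{kj}*\delta\psi_j+\rho_k,$$

where $\rho_k$ is uncorrelated with every source at every lag, and

$$U_{kj}(\tau)=\Big\langle\phi\Big(y_k+\frac{\epsilon_{kj}\Gamma(\tau)}{\sqrt{n_0}}\Big)-\phi(y_k)\Big\rangle=\frac{\phi_1\epsilon_{kj}\Gamma(\tau)}{\sqrt{n_0}}+O(1/n).\tag{S6}$$

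This kernel is supported in $[0,\tau_0]$.

**Proposition 3.** *The covariance of $\rho$ vanishes for $|\tau|>\tau_0$. On the circuit cells, uniformly in $\tau$,*

$$\big\|\langle\rho(\tau)\rho(0)^\top\rangle-c_*(\tau)I-\alpha^{-1}\phi_2^2\gamma(\tau)^2\,\Pi\big\|=O(n^{-1/8}).$$

*Proof.* The first claim holds because $\rho(t)$ depends only on source spikes in $[t-\tau_0,t]$. Gaussian replacement for the pair $(y_k(\tau),y_k(0))$, together with (S6), gives diagonal entries $c_*(\tau)+O(n^{-1/2})$.

For $k\ne l$, put $X=e^{i\nu y_k(\tau)}$ and $X'=e^{i\nu'y_l(0)}$. The Poisson characteristic functional gives $\langle XX'\rangle=\langle X\rangle\langle X'\rangle e^{\Delta}$, where

$$\Delta=\sum_j\int\Big(e^{i\nu\epsilon_{kj}\Gamma(t+\tau)/\sqrt{n_0}}-1\Big)\Big(e^{i\nu'\epsilon_{lj}\Gamma(t)/\sqrt{n_0}}-1\Big)dt.$$

By Mecke's formula, the product of the linear projections of $\delta X$ and $\delta X'$ has mean $\langle X\rangle\langle X'\rangle\Delta$. The product of their residuals thus has mean

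$$\langle X\rangle\langle X'\rangle(e^\Delta-1-\Delta)=\tfrac12\langle X\rangle\langle X'\rangle\Delta^2+O(|\Delta|^3).$$

The constant is absolute, because $|\langle X\rangle\langle X'\rangle e^{s\Delta}|=|\langle X\rangle\langle X'\rangle|^{1-s}|\langle XX'\rangle|^s\le1$ for $s\in[0,1]$.

Expanding $e^{i\epsilon a}-1=i\epsilon\sin a+(\cos a-1)$ and using (S4),

$$\Delta=-\nu\nu'\Big[Q_{kl}\gamma(\tau)+O\big((1+\nu^2+\nu'^2)\,n^{-1}\log n\big)\Big].$$

Integrate against $h(\nu)h(\nu')/[(i\nu)(i\nu')]$, and use $\langle\phi''(y_k)\rangle=\phi_2+O(n^{-1/2})$. This yields

$$\langle\rho_k(\tau)\rho_l(0)\rangle=\tfrac12\phi_2^2\gamma(\tau)^2Q_{kl}^2+O(n^{-3/2}\log^3n).$$

The matrix of remainders has norm $O(n^{-1/2}\log^3n)$. Finally, $Q_{kl}^2=1/n_0+Y_{kl}$, and the matrix with all entries $1/n_0$ is $(2n/n_0)\Pi$. ∎

## SM.3 Collective mode

For $k\in I_c$ we have $x_k=y_k+m_c$, where $m_c$ is common to the circuit. Drop the index $c$ and define

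$$g(a)=\langle\phi(a+\eta)\rangle-\phi_0,\qquad\bar w=n^{-1/2}\sum_{l\in I_c}w_l-\mu n_0^{-1/2}\sum_jw_j.$$

The function $g$ is smooth, bounded and strictly increasing, with $g(0)=0$ and $g'(0)=\phi_1>0$. Equations (3) and (4) give the exact identity

$$m=-B\,\Gamma*\Big[g(m)+n^{-1/2}\big(q(m,\cdot)+\bar w\big)\Big].\tag{S7}$$

Let $T=B\Gamma/(1+B\phi_1\Gamma)$. By (A1), on $\operatorname{Im}\omega\ge-\frac12$ the denominator has modulus at least $c\max(1,B|\Gamma|)$. Hence $|T|\le K\min(1,B|1-i\omega|^{-p})$ there. The Paley–Wiener theorem, Plancherel's theorem and Fourier inversion show that $T$ is causal, with

$$\int e^\tau T(\tau)^2d\tau+\sup_\tau|T(\tau)|\le KB^{1/p}\le Kn\sigma^2.\tag{S8}$$

Let $T_\ell$ be the restriction of $T$ to $[0,\ell]$, where $\ell=\log^2n$, and set

$$\bar m=-n^{-1/2}\,T_\ell*\big(q(0,\cdot)+\bar w\big).$$

**Proposition 4.** *We have $m\prec\sigma$, $\bar m\prec\sigma$ and $\langle(m-\bar m)^2\rangle\prec\sigma^4$.*

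*Proof.* Let $u=-n^{-1/2}T*(q(m,\cdot)+\bar w)$. By (S8), the $L^1$ and $L^2$ norms of $n^{-1/2}T$ are $O(\sigma)$. The part of $u$ containing $q$ is then $\prec\sigma$ by (S5).

The part containing $\bar w$ is the terminal value of a martingale with predictable variation $O(\sigma^2)$ and jumps $O(\sigma^2)$. The Burkholder–Rosenthal inequality [16] bounds its $r$th moment by $K_r$ times the sum of the $(r/2)$th moment of the variation and the $r$th moment of the largest jump. So $u\prec\sigma$. The same argument gives $\bar m\prec\sigma$.

Put $v=m-u$. Since $T+B\phi_1\Gamma*T=B\Gamma$, Eq. (S7) becomes

$$v=-B\,\Gamma*\big(g(v)+d\big),\qquad d=g(v+u)-g(v)-\phi_1u.$$

We have $|g'(a)-\phi_1|\le K\min(|a|,1)$ and $\min(|v|,1)\le K|g(v)|$. Therefore

$$|d|\le K|u|\,\big(|g(v)|+|u|\big).\tag{S9}$$

Let $\Gamma_1=\Gamma'+\Gamma\in L^1$, so that $\dot v+v=-B\,\Gamma_1*(g(v)+d)$. Multiply by $e^tg(v(t))$ and integrate over $t\le0$. With $H(a)=\int_0^ag$, the left side is

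$$H(v(0))+\int_{-\infty}^0e^t\big[vg(v)-H(v)\big]dt.$$

The boundary term at $-\infty$ vanishes along a sequence, by stationarity. Also

$$vg(v)-H(v)=\int_0^va\,g'(a)\,da\ge\frac{g(v)^2}{2\sup g'}.$$

For the right side, put $f_1=e^{t/2}g(v)1_{t\le0}$ and $f_2=e^{t/2}d\,1_{t\le0}$, which are almost surely in $L^2$. The right side equals $-B\int f_1\,\mathcal A(f_1+f_2)\,dt$, where $\mathcal A$ is convolution with $e^{\tau/2}\Gamma_1(\tau)$. The symbol of $\mathcal A$ is $(1-i\omega)\Gamma(\omega)$ evaluated on $\operatorname{Im}\omega=-\frac12$. By (A1), it is bounded and satisfies $\operatorname{Re}\mathcal A\ge|\mathcal A|\sin\beta$. Plancherel's theorem bounds the right side by

$$\frac B{2\pi}\int|\mathcal A|\,\big(|f_1||f_2|-|f_1|^2\sin\beta\big)\,d\omega\le KB\int f_2^2\,dt.$$

Together with (S9), this gives

$$H(v(0))+c\int_{-\infty}^0e^tg(v)^2dt\le KB\int_{-\infty}^0e^t\big[u^2g(v)^2+u^4\big]dt.\tag{S10}$$

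At times when $KBu^2\le c$, the first term on the right is absorbed on the left. At other times it is at most $K_b(Bu^2)^b$ for any $b\ge1$, since $g$ is bounded. By (S1), $(Bu^2)^b\prec\sigma^2$ for $b$ large, and $Bu^4\prec\sigma^2$. Hence $H(v(0))\prec\sigma^2$. Since $H(v)\ge c\min(v^2,|v|)$, we obtain $v\prec\sigma$, and so $m\prec\sigma$.

Equation (S7) also gives $v=-T*(g(m)-\phi_1m)$. As $T$ is uniformly bounded on the real axis, $\langle v^2\rangle\le K\langle m^4\rangle\prec\sigma^4$. Similarly, replacing $q(m,\cdot)$ by $q(0,\cdot)$ in $u$ has mean-square cost $\prec\sigma^2/n\le\sigma^4$, by (S5). Truncating $T$ has mean-square cost $\prec e^{-\ell}$, by (S8). ∎

## SM.4 Source process

Define $\tilde V$ by replacing the disordered part $\phi_1\Gamma\epsilon/\sqrt{n_0}$ of $V$ with $U$. By (S6), $\|\tilde V-V\|_F=O(1)$ on the closed upper half-plane. For $k\in I_c$, set

$$s^{(1)}_k=\delta\phi'(y_k)\,\bar m_c,\qquad s^{(2)}_k=\phi(y_k+m_c)-\phi(y_k)-\phi_1m_c-s^{(1)}_k.$$

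Extend $\rho$, $s^{(1)}$ and $s^{(2)}$ by zero to the sources. Then, exactly,

$$\lambda:=(I-\tilde V)*\delta\psi=\lambda^{(1)}+\delta s^{(2)},\qquad\lambda^{(1)}:=w+\rho+\delta s^{(1)}.\tag{S11}$$

Let $S$ and $S_1$ be the spectral densities of $\lambda$ and $\lambda^{(1)}$, and let $D_0=S_0(\infty)$.

**Proposition 5.** *As $n\to\infty$:*

*(i) $\langle\|\delta s^{(2)}\|^2\rangle\to0$.*

*(ii) The cross-spectrum of $\rho+\delta s^{(1)}$ with $w$ tends to zero in operator norm, uniformly in real $\omega$.*

*(iii) $\sup_\omega\|S_1-S_0\|\to0$ and $\sup_{\|v\|=1}\|v^\dagger P_+[S_1-S_0-D+D_0]\|_{L^2}\to0$.*

*Proof.* Taylor's theorem and Proposition 2 give

$$|s^{(2)}_k|\le K\big(m_c^2+|m_c-\bar m_c|+n^{-1/2}|m_c|\big).$$

By Proposition 4, the total variance is $\prec n\sigma^4$. This proves (i), by (S1).

Propositions 2 and 4 give $v^\dagger s^{(1)}\prec\sigma$, uniformly over unit vectors $v$. Put $\ell'=\ell+\tau_0$. We claim that $\langle\delta s^{(1)}(t)\mid\mathcal F_{t-\ell'}\rangle=0$. Indeed, $s^{(1)}(t)$ is a sum of two terms. One depends only on source spikes in $[t-\ell',t]$. The other is a function of the sources times an integral of the circuit noises $w_l$ over $[t-\ell,t]$. The sources are autonomous, so the $w_l$ remain martingale noises given the entire source trajectory. The second term therefore has conditional mean zero, which proves the claim.

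The same conditioning shows that $\rho$ is uncorrelated with the $w_l$. It is uncorrelated with the $w_j$ by construction.

Let $X(\tau)$ be the covariance kernel of $s^{(1)}(\tau)$ with $w(0)$. It is supported in $[0,\ell']$, and Bessel's inequality gives $\int\|v^\dagger X(\tau)\|^2d\tau\prec\sigma^2$. Thus $\sup_\omega\|X(\omega)\|\prec\sigma$, which proves (ii).

The kernel of $S_1-D$ is the autocovariance of $\rho+\delta s^{(1)}$ plus $X(\tau)+X(-\tau)^\top$. The autocovariance vanishes for $|\tau|>\ell'$. By Proposition 3 and Cauchy–Schwarz, it differs from the kernel of $S_0-D_0$ by $\prec n^{-1/8}+\sigma$ in operator norm. The terms containing $X$ were bounded above, and $P_+$ removes $X(-\tau)^\top$. Finally, $\|D-D_0\|\to0$ by Propositions 2 and 4. This proves (iii). ∎

Since $S_0\ge\min(1,\phi_0)I$, we have $S_1\ge cI$ for large $n$. Also $\det(I-\tilde V)=(1+B\phi_1\Gamma)^2$ has no zero in the closed upper half-plane. By App. B, both $S_1$ and $S=(I-\tilde V)C(I-\tilde V)^\dagger$ are regular.

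## SM.5 Stability of the whitening filter

We need two estimates, both independent of the dimension. The first is the usual Wiener–Hopf perturbation bound.

**Proposition 6.** *Let $S_0,S_1$ be any regular densities, with limits $D_0,D_1$ and whitening filters $F_0,F_1$. If $S_1\ge cI$, then for every vector $v$,*

$$\|v^\dagger(F_1-F_0)\|_{L^2}\le c^{-1}\big\|v^\dagger P_+[F_0(S_1-S_0)-D_1+D_0]\big\|_{L^2}.$$

*Proof.* Subtracting the two instances of (B1) gives

$$P_+[(F_0-F_1)S_1]=P_+[F_0(S_1-S_0)-D_1+D_0].$$

The row vector $f=v^\dagger(F_0-F_1)$ is causal, so $c\int\|f\|^2\le\int fS_1f^\dagger=\int P_+[fS_1]f^\dagger$. Apply Cauchy–Schwarz. ∎

This bound does not cover $s^{(2)}$, because a process of small variance could still change the spectrum greatly in a narrow band. Causality limits the effect of such a change.

**Proposition 7.** *Let $w$ be white noise with spectral density $I$. Let $a$ and $s$ be centered and jointly stationary with $w$, with bounded spectral densities and finite variance. Suppose their covariance kernels with $w$ are causal and in $L^1\cap L^2$, and that the cross-spectrum $X_a$ of $a$ with $w$ satisfies $\sup_\omega\|X_a\|\le\frac12$. If $w+a$ and $w+a+s$ have regular densities with whitening filters $F_1$ and $F_2$, then*

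$$\frac1{2\pi}\int\|F_1F_2^{-1}-I\|_F^2\,d\omega\le4\langle\|s\|^2\rangle.$$

*Proof.* Put $J(Z)=\log|\det(I+Z)|-\operatorname{Re}\operatorname{tr}Z$. The relative entropy between circular complex Gaussian laws is

$$\mathrm{KL}\Big(\mathcal N\big(b,(I+Z)(I+Z)^\dagger\big)\,\Big\|\,\mathcal N(0,I)\Big)=\|b\|^2+\|Z\|_F^2-2J(Z).\tag{S12}$$

In particular $J(Z)\le\frac12\|Z\|_F^2$. Summing over eigenvalues also shows that $|J(Z)|\le\|Z\|_F^2$ when $\|Z\|_F\le\frac12$.

We first show that a bounded filter $Z(\omega)$ with a causal $L^2$ kernel satisfies

$$\int J(Z(\omega))\,d\omega\ge0,\tag{S13}$$

with equality if $(I+Z)^{-1}$ is bounded in the upper half-plane. The function $\det(I+Z)e^{-\operatorname{tr}Z}$ is bounded and analytic there. The Poisson–Jensen inequality gives

$$\pi y\,J(Z(iy))\le\int\frac{y^2}{\omega^2+y^2}\,J(Z(\omega))\,d\omega,$$

with equality in the invertible case. As $y\to\infty$ the left side vanishes, since $y\|Z(iy)\|_F^2\to0$ for an $L^2$ kernel. The positive part of $J(Z)$ is integrable. Monotone convergence, applied to the positive and negative parts, proves (S13).

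Now fix a real $\omega$. Represent the joint spectral density at $\omega$ by circular Gaussian vectors, again called $w,a,s$. Let $X_s$ be the cross-spectrum of $s$ with $w$, and define

$$L=I+X_a,\qquad Z=L^{-1}X_s,\qquad r=a-X_aw,\qquad b=L^{-1}(s-X_sw).$$

The pair $(r,b)$ is independent of $w$, and

$$w+a=Lw+r,\qquad w+a+s=L\big[(I+Z)w+b\big]+r.$$

Put $Z'=F_1F_2^{-1}-I$. By (S12), the relative entropy of the law of $w+a+s$ with respect to that of $w+a$ is $\|Z'\|_F^2-2J(Z')$. By convexity, it is at most the mean relative entropy conditional on $(r,b)$. Hence

$$\|Z'\|_F^2-2J(Z')\le\langle\|b\|^2\rangle+\|Z\|_F^2-2J(Z)\le4\operatorname{tr}S_s(\omega)-2J(Z),$$

where $S_s$ is the spectral density of $s$. The last step uses $Zw+b=L^{-1}s$ and $\|L^{-1}\|\le2$.

The Neumann series shows that $L^{-1}$ is bounded and causal. Thus (S13) applies to $Z$, and it holds with equality for $Z'$. Integrating over $\omega$ proves the claim. ∎

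## SM.6 Inverse and forward formulae

**Proof of Theorem 1(b).** Let $F_0,F_1,F_2$ be the whitening filters of $S_0,S_1,S$. The matrix $S_0$ is scalar on each of three fixed orthogonal subspaces: the sources, the range of $\Pi$, and the remaining circuit modes. Scalar factorization on each gives Eq. (8). These three scalar filters do not depend on $n$, so $F_0^{\pm1}$ and $\|v^\dagger(F_0-I)\|_{L^2}$ are uniformly bounded for unit $v$.

Write

$$F_0(S_1-S_0)-D+D_0=(S_1-S_0-D+D_0)+(F_0-I)(S_1-S_0).$$

Propositions 5(iii) and 6, with (S2), give $\|F_1(\omega)-F_0(\omega)\|\to0$.

Rescale all processes by $D^{-1/2}$, which is uniformly well conditioned. By Proposition 5(i)–(ii), Proposition 7 applies with $a=\rho+\delta s^{(1)}$ and $s=\delta s^{(2)}$. With (S2) it gives $\|F_1(\omega)F_2(\omega)^{-1}-I\|_F\to0$. Hence $\|F_2(\omega)-F_0(\omega)\|\to0$.

By (S11), Wiener's lemma and uniqueness, the whitening filter of $C$ is $F=F_2(I-\tilde V)$. At the given $\omega$, therefore,

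$$F=F_\Lambda\,(I-\theta\Pi+\Delta)(I-\tilde V),\qquad\|\Delta\|\to0.$$

The entries of $\tilde V$ are $O(n^{-1/2})$, so the columns of $I-\tilde V$ have bounded norm. The rows of $\Pi$ have norm at most $n^{-1/2}$. Every diagonal entry of $F_\Lambda^{-1}F$ is thus $1+o(1)$, uniformly. So Eq. (6) is well defined, and

$$I-\hat V=(I-\theta\Pi+\Delta')(I-\tilde V),\qquad\|\Delta'\|\to0.$$

Rearranging,

$$\hat V-(I-\theta\Pi)V=\theta\Pi+(I-\theta\Pi)(\tilde V-V)-\Delta'(I-\tilde V).\tag{S14}$$

The first two terms have bounded Frobenius norm. Moreover, $\|I-\tilde V\|=O(B)$ and $\|I-\tilde V\|_F=O(\sqrt N)$. Since $B\to\infty$, (S3) follows. ∎

**Proof of Theorem 1(a).** Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the uniform unit vectors on the sources and on the two circuits. The matrix $G$ is block triangular and is the identity on the source block. Its circuit block is

$$G_{II}=\big[I+B\phi_1\Gamma(\mathbf e_1\mathbf e_1^\top+\mathbf e_2\mathbf e_2^\top)\big]^{-1},$$

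and its source-to-circuit block is

$$\phi_1\Gamma\,G_{II}\,\epsilon/\sqrt{n_0}+\mu\phi_1T\,(\mathbf e_1+\mathbf e_2)\mathbf e_0^\top.$$

By (A1) and (S4), both are bounded uniformly in real $\omega$. The resolvent $\tilde G=(I-\tilde V)^{-1}$ equals $G+G(\tilde V-V)$, so $\|\tilde G-G\|_F=O(1)$.

By (S11), $\delta\psi=\tilde G*\lambda^{(1)}+\tilde G*\delta s^{(2)}$. The integral of the second term over a fixed window has total variance $o(1)$, by Proposition 5(i). The first term has spectral density $\tilde GS_1\tilde G^\dagger$. By Proposition 5(iii), this is bounded in operator norm and lies within $o(\sqrt N)$ of $G\Lambda G^\dagger$ in Frobenius norm, uniformly in $\omega$. Integrate against the squared modulus of the window's transform. The cross terms are $o(1)$ in operator norm by Cauchy–Schwarz, which completes the proof. ∎

**Proof of Theorem 2.** Let $F_\Lambda$ and $F_1$ be the whitening filters of $\Lambda$ and $\Lambda+E$. These densities have the same limit at infinity, since $E\in L^2$. The filter $F_\Lambda$ is diagonal. Its entries have modulus in $[A^{-1},A]$ on the real axis, and hence in the upper half-plane by the maximum principle.

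Apply Proposition 6 to each coordinate vector and use (S2). At the given $\omega$ we obtain $F_1=F_\Lambda(I+\Delta)$, where every row of $\Delta$ has norm $O(N^{-1/2})$.

The whitening filter of $C$ is $F_1(I-V)$. The columns of $I-V$ have bounded norm, so the diagonal part $\mathcal D$ of $(I+\Delta)(I-V)$ is $I+O(N^{-1/2})$. Equation (6) gives $\hat V-V=\Theta(I-V)$ with $\Theta=I-\mathcal D^{-1}(I+\Delta)$. Every row of $\Theta$ has norm $O(N^{-1/2})$, so $\|\Theta\|_F=O(1)$. ∎

The resulting bound $O(\|I-V\|/N)$ is sharp under the hypotheses of Theorem 2. Take $V$ and $\Lambda$ from the model with $\phi_2\ne0$, and take $E=\Xi\Pi$. The hypotheses hold, and the computation leading to (S14), with $\tilde V=V$ and $\Delta=0$, gives an error of order $B/N$ at every $\omega=is$ with $s>0$.
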